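# On the null eigenvalues of kernel sliced average variance estimation with normal predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $p$ predictors and structural dimension $d$, the kernel estimator of the sliced average variance estimation (SAVE) matrix has $p-d$ eigenvalues that estimate zero. We find their joint asymptotic law. The redundant predictors are assumed normal, and the regression on the other $d$ is fixed and fully detected by SAVE, but need not be smooth. The kernel is nonnegative. The response either has a continuous positive density on a bounded interval, or is continuous and replaced by its ranks. If the bandwidth $h$ and the ratio $p/(nh)$ tend to zero polynomially fast, the standardized null eigenvalues are uniformly within $O_p(n^\varepsilon h)$ of a quadratic function of the eigenvalues of a traceless Gaussian orthogonal ensemble. This gives a chi-square test of dimension for fixed $p$. It gives a Tracy–Widom test without nuisance parameters when $p\to\infty$ and $p^{2/3}h$ is also polynomially small, which allows $p=n^{3/5-\delta}$. We also find the exact threshold at which the Bayes information criterion (BIC) of Zhu and Zhu breaks down.

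*AMS subject classification:* 62H15; 62G20; 60B20

*Keywords:* Dimension reduction; Gaussian orthogonal ensemble; Kernel estimation; Sliced average variance estimation; Stein kernel; Tracy–Widom law

## 1. Introduction

A regression of a response $Y$ on a $p$-dimensional predictor $X$ is much easier to study when
$$Y\perp\!\!\!\perp X\mid B^TX \tag{1.1}$$
for a $p\times d$ matrix $B$ with small $d$. The smallest such $d$ is the structural dimension. Sliced inverse regression (SIR) [13] and sliced average variance estimation (SAVE) [5] recover the column space of $B$ from the leading eigenvectors of a $p\times p$ matrix. To decide how many eigenvectors to keep, one needs to know how the remaining eigenvalues behave. We call these the null eigenvalues.

Li and Zhu [14] showed that the slicing estimator of the SAVE matrix is sensitive to the slice size. Zhu and Zhu [23] replaced slices by a kernel and proved root $n$ asymptotic normality of the matrix and of its nonzero eigenvalues. Their limit is degenerate on the null space. For want of a usable limit law, they chose the dimension by a BIC instead of a sequential test.

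Tests of dimension are available when $p$ is fixed. Shao, Cook and Weisberg [19] treated SAVE with a fixed number of slices, and Bura and Yang [3] treated general asymptotically normal matrices. Nordhausen, Oja and Tyler [16] used the variance of the trailing eigenvalues in related problems. For growing $p$, consistency of SIR was studied in [24,15]. Damian, Lee and Bruna [6] bounded the operator norm error of a kernel $U$-statistic related to SAVE. Spectral phase transitions for matrices that are linear in the outer products of the predictors were obtained in [10,11]. The Tracy–Widom law is known for the largest root in multivariate analysis of variance [9], which corresponds to SIR with $d=0$. We know of no limit law for the null eigenvalues of SAVE with $p\to\infty$.

This leads to two questions. What is the joint law of the null eigenvalues of the kernel estimator? And how many predictors can a rule based on them handle?

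We answer the first under the conditions of Section A.1. The main ones are that the redundant predictors are normal and that $h+p/(nh)\le n^{-\delta}$ for some $\delta>0$. The null eigenvalues form a cluster with center of order $p/(nh)$ and width of order $p/(n\sqrt h)$. Within the cluster they follow the Gaussian orthogonal ensemble (GOE), apart from a small skewness. Once the skewness is included, the error relative to the width is $O_p(n^\varepsilon h)$.

If $p\to\infty$ and $p^{2/3}h\le n^{-\delta}$, this accuracy yields a Tracy–Widom test calibrated by three moments of the observed eigenvalues. With $h=n^{-2/5}$ it is valid up to $p=n^{3/5-\delta}$. At the same bandwidth, the BIC of [23] fails once $p$ exceeds a constant times $n^{1/10}\sqrt{\log n}$.

General universality bounds do not reach this accuracy. For a sum of $1/h$ independent matrices of equal size, the bound in [2] locates the spectrum to relative accuracy about $h^{1/6}$. Our main tool is a Cornish–Fisher coupling in an arbitrary norm (Lemma A.4). It builds on Stein kernels of Gaussian functionals [4], their iterates [17], and the transport bounds of [12,7]. Approximate transport maps were used to prove edge universality for other matrix models in [8].

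Section 2 gives the asymptotic results, Section 3 applies them to the choice of dimension, and Section 4 contains examples. Assumptions and proofs are in the appendix.

## 2. Asymptotic behavior of the null eigenvalues

Let $Z$ be the standardized predictor and $\Sigma(y)=Cov(Z\mid Y=y)$. The SAVE matrix is $\Lambda=E\{I_p-\Sigma(Y)\}^2$. Given a sample of size $n$, a kernel $K$ and a bandwidth $h$, put
$$a_{ji}=\frac{K((y_i-y_j)/h)}{\sum_lK((y_l-y_j)/h)},\qquad a_j=(a_{j1},\dots,a_{jn})^T.$$
The estimator of [23] is
$$\Lambda_n=\frac1n\sum_{j=1}^n(I_p-\hat\Sigma_j)^2,\qquad \hat\Sigma_j=\sum_ia_{ji}z_iz_i^T-\Big(\sum_ia_{ji}z_i\Big)\Big(\sum_ia_{ji}z_i\Big)^T. \tag{2.1}$$
In [23] the $z_i$ are formed with the true mean and covariance of $X$. We call this *known standardization*. We also allow *sample standardization*, which uses the sample mean and the sample covariance with divisor $n$. The results hold for both unless stated otherwise.

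Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Lambda_n$. Put $q=p-d$, and let $\bar\lambda$ be the mean of $\lambda_{d+1},\dots,\lambda_p$. Write $k_m=K^{*m}(0)$ for the $m$-fold convolution of $K$ at zero, so that $k_2=\int K^2$. The symbol $\sim$ means that the ratio of the two sides tends to one in probability.

Let $G_0$ be a symmetric $q\times q$ matrix with independent centered normal entries, of variance $1/q$ above the diagonal and $2/q$ on it. We call $G_0-q^{-1}(\operatorname{tr}G_0)I_q$ a traceless GOE matrix.

**Theorem 1.** *Assume conditions (1)–(4) in Section A.1; $p$ may be fixed or may grow. On an extension of the probability space there are a traceless GOE matrix $G$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_q$, and random numbers $\sigma_n>0$ and $\kappa_n$ independent of $G$, such that for every $\varepsilon>0$*
$$\max_{1\le i\le q}\left|\frac{\lambda_{d+i}-\bar\lambda}{\sigma_n}-\gamma_i-\frac{\kappa_n}{3}\Big(\gamma_i^2-\frac{\operatorname{tr}G^2}{q}\Big)\right|=O_p(n^\varepsilon h). \tag{2.2}$$
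*Here $\kappa_n=O_p(n^\varepsilon\sqrt h)$ and*
$$\bar\lambda\sim\mu_n:=\frac{k_2}{nh}\int_0^1\{1+\operatorname{tr}\Sigma(y)\}\,dy,\qquad \sigma_n^2\sim\frac{qk_4}{n^2h}\int_0^1\{2+\operatorname{tr}\Sigma^2(y)\}\,dy. \tag{2.3}$$
*The first $d$ eigenvalues are bounded away from zero in probability. If the standardization is known and $p\ge n^{\delta'}$ for some $\delta'>0$, then*
$$\kappa_n\sim k_6k_4^{-3/2}\sqrt h. \tag{2.4}$$

For large $p$, the center, scale and skewness can be read from the eigenvalues themselves. Replace each of the $\lceil\log p\rceil$ largest eigenvalues by $\lambda_{\lceil\log p\rceil}$. Let $\hat\mu$, $\hat\sigma^2$ and $\hat\sigma^3\hat\kappa$ be the mean, variance and third central moment of the resulting $p$ numbers. Let $TW_1$ denote the Tracy–Widom law of the GOE [20].

**Theorem 2.** *In addition to conditions (1)–(4), assume that $p\to\infty$ and $p^{2/3}h\le n^{-\delta}$ for some $\delta>0$. Then*
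$$p^{2/3}\Big(\frac{\lambda_{d+1}-\hat\mu}{\hat\sigma}-2-\hat\kappa\Big)\to TW_1\quad\text{in distribution}. \tag{2.5}$$
*If, moreover, the standardization is known and $p^{2/3}\sqrt h\to\vartheta\in[0,\infty]$, then $p^{2/3}\hat\kappa\to\vartheta k_6k_4^{-3/2}$ in probability. In that setting $\hat\kappa$ can be omitted from (2.5) if and only if $\vartheta=0$.*

**Remark 2.1.** When $h\le n^{-2/5}$, the restriction on $p^{2/3}h$ follows from condition (4). For such bandwidths, (2.5) holds for every $p\to\infty$ covered by Theorem 1.

## 3. Determination of the structural dimension

For fixed $p$ and $k\le p-2$, let $\bar\lambda_k$ be the mean of $\lambda_{k+1},\dots,\lambda_p$, and define
$$\Psi_k=\frac1{2\hat\nu}\sum_{i>k}(\lambda_i-\bar\lambda_k)^2,\qquad \hat\nu=\frac1{n^2}\sum_{j,l}(a_j^Ta_l)^2\big(2+\operatorname{tr}\hat\Sigma_j^2\big).$$
For growing $p$, let $\omega_\alpha$ be the upper $\alpha$ quantile of $TW_1$, and define
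$$\hat d_\alpha=\#\{i:\lambda_i>\hat\mu+\hat\sigma(2+\hat\kappa+\omega_\alpha p^{-2/3})\},\qquad \hat d_*=\#\{i:\lambda_i>\hat\mu+3\hat\sigma\}.$$

**Theorem 3.** *Assume conditions (1)–(4).*

*(a) If $p$ is fixed, $\Psi_d$ converges in distribution to chi-square with $(q-1)(q+2)/2$ degrees of freedom. For $k<d$, $\Psi_k\to\infty$ in probability.*

*(b) If $p\to\infty$, then $\Pr(\hat d_*=d)\to1$. If also $p^{2/3}h\le n^{-\delta}$ for some $\delta>0$, then $\Pr(\hat d_\alpha=d)\to1-\alpha$ and $\Pr(\hat d_\alpha<d)\to0$.*

Since $\Lambda_n$ is positive semidefinite, the criterion of [23] can be written as
$$\mathrm{BIC}(k)=-\frac n2\sum_{i>k}\{\lambda_i-\log(1+\lambda_i)\}+(p-k)\log n.$$
Let $\hat d_{\rm BIC}$ maximize it over $0\le k\le p-1$. This criterion makes no allowance for the center of the null cluster. Away from a critical value, it therefore discards the whole cluster or accepts as much of it as it can.

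**Theorem 4.** *Assume conditions (1)–(4), and let $\varrho_n=\mu_n\sqrt{n/\log n}$. If $\limsup\varrho_n<2$, then $\Pr(\hat d_{\rm BIC}=d)\to1$. If $\liminf\varrho_n>2$, then $\Pr(\hat d_{\rm BIC}=p-1)\to1$.*

For $p\to\infty$, the critical number of predictors is $2h\sqrt{n\log n}/k_2$.

## 4. Examples

The four simulation models of [23] have normal predictors. With independent standard normal $U_1,U_2,\epsilon$, their responses are
$$2U_1^2\epsilon,\qquad 2U_1^2+\epsilon,\qquad U_1^3+U_2^2+\epsilon,\qquad U_1^2+U_2^2\epsilon.$$
These are unbounded, so we apply the kernel to their ranks.

To verify condition (1), suppose that a unit vector $b$ in the active subspace has $\Lambda b=0$. Then $Var(b^TU\mid Y)=1$, which forces $E(b^TU\mid Y)=0$ and $E\{(b^TU)^2\mid Y\}=1$. This is impossible in each model:

- In the first two, $U_1^2$ is correlated with $|Y|$ and $Y$, respectively.
- In the third, $Cov(b^TU,Y)=3b_1$ and $Cov((b^TU)^2,Y)=2b_2^2$.
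- In the fourth, $Cov((b^TU)^2,Y)=2b_1^2$ and $Cov(U_2^2,Y^2)=12$.

The biweight kernel used in [23] has $k_2=5/7$. Table 1 lists the resulting ranges. The rate $h=n^{-1/3}$ is the one recommended there.

Table 1. Ranges for the number of predictors, as $p\to\infty$

| | $h=n^{-1/3}$ | $h=n^{-2/5}$ |
|---|---|---|
| Critical $p$ for the BIC | $2.8\,n^{1/6}\sqrt{\log n}$ | $2.8\,n^{1/10}\sqrt{\log n}$ |
| Limit (2.5) without $\hat\kappa$, known standardization | $p=o(n^{1/4})$ | $p=o(n^{3/10})$ |
| Limit (2.5) | $p\le n^{1/2-\delta}$ | $p\le n^{3/5-\delta}$ |
| Expansion (2.2), consistency of $\hat d_*$ | $p\le n^{2/3-\delta}$ | $p\le n^{3/5-\delta}$ |

These statements are asymptotic. We have not examined the finite sample accuracy of the tests.

## A. Appendix

### A.1. Assumptions

(1) The observations are independent and identically distributed. After a rotation, $Z=(U^T,W^T)^T$, where $U\in\mathbb R^d$, and $W\sim N(0,I_q)$ is independent of $(U,Y)$. The law of $(U,Y)$ does not depend on $n$, and $U$ has moments of all orders. With $\Sigma_U(y)=Cov(U\mid Y=y)$, the matrix $\Lambda_U=E\{I_d-\Sigma_U(Y)\}^2$ is positive definite. The case $d=0$ is allowed.

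(2) Either (a) $Y$ takes values in $[0,1]$ and has a continuous positive density $f$ there, or (b) $Y$ has a continuous distribution function and the weights are computed from the ranks divided by $n$. In case (b) we transform $Y$ to be uniform on $[0,1]$, which changes neither $\Lambda$ nor $\Lambda_n$.

(3) $K$ is a continuous symmetric probability density on $\mathbb R$ that vanishes outside $[-1,1]$.

(4) $q\ge2$, and $h+p/(nh)\le n^{-\delta}$ for some $\delta>0$ and all large $n$.

**Remark A.1.** For normal $X$, the independence in condition (1) follows from (1.1). Normality of $W$ is essential to our proof. No smoothness of $E(U\mid Y=y)$ or $\Sigma_U(y)$ is assumed. Directions whose strength tends to zero with $n$ are not covered. By (2.3), the bound on $p$ in condition (4) says that the null eigenvalues vanish at a polynomial rate.

### A.2. Lemmas

Write $c=nh$ and $t=\sqrt{q/c}$. The letter $C$ denotes a generic constant, and $\|\cdot\|$ the operator norm. Divide $[0,1]$ into $\lfloor1/h\rfloor$ equal *cells*, and assign each observation to the cell of its response.

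Let $\mathbf U$ and $\mathbf W$ have rows $u_i^T$ and $w_i^T$. Under sample standardization, $\mathbf U$ is first standardized by its own sample mean and covariance, so that $\mathbf 1^T\mathbf U=0$ and $\mathbf U^T\mathbf U=nI_d$. Put
$$A_j=\operatorname{diag}(a_j)-a_ja_j^T,\qquad C_j=\mathbf U^TA_j\mathbf U-I_d,$$
$$M=\frac1n\sum_ja_ja_j^T,\qquad N=\frac1n\sum_jA_j\mathbf U\mathbf U^TA_j.$$

**Lemma A.1.** *There are events determined by the $(u_i,y_i)$, with probability tending to one, on which the following hold uniformly.*

*(a) Each cell contains between $c/C$ and $Cc$ observations. Also $0\le a_{ji}\le C/c$, $a_{ji}=0$ for $|y_i-y_j|>2h$, and $\max_i\|u_i\|\le n^{o(1)}$.*

*(b) $n^{-1}\sum_jC_j^2\to\Lambda_U$, and $n^mh\operatorname{tr}M^m\to k_{2m}$ for $m=1,2,3$. Further,*
$$n^mh\operatorname{tr}N^m\to k_{2m}\int_0^1\operatorname{tr}\Sigma_U^m\quad(m=1,2),\qquad h\sum_{j,l}(a_j^Ta_l)^2\operatorname{tr}(I_d+C_j)^2\to k_4\int_0^1\operatorname{tr}\Sigma_U^2.$$

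Except in the proof of this lemma, we condition on a value of the $(u_i,y_i)$ in these events. Thus only $\mathbf W$ is random.

We write $a\lesssim b$ if $a\le C_\varepsilon n^\varepsilon b$ for every $\varepsilon>0$. For a random matrix, $T\prec s$ or $T=O_\prec(s)$ means that $(E\|T\|^k)^{1/k}\lesssim s$ for every $k$, uniformly in all indices. We use the standard Gaussian bounds (see [21])
$$\mathbf W^TA\mathbf W-(\operatorname{tr}A)I_q\prec\sqrt q\|A\|_F+q\|A\|,\qquad A'\mathbf W\prec\|A'\|_F+\sqrt q\|A'\|, \tag{A.1}$$
where $A$ and $A'$ are deterministic and $A$ is symmetric.

**Lemma A.2.** *Let the matrix $T$, with at most $n$ rows and columns and with all moments finite, be a function of $m$ independent random elements. If resampling any one of them changes $T$ by $O_\prec(s)$, then $T-ET\prec s\sqrt m$.*

The following terms keep track of such changes. We allow functions of $\mathbf W$ and of a bounded number of independent copies of it. Let $T^{(b)}$ be the result of resampling the rows in cell $b$ in all these matrices.

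- A family $(T_j)$, indexed by observations or by cells, has *order $s$* if $T_j\prec s$, and $T_j-T_j^{(b)}\prec sh$ whenever $b$ is more than $C$ cells away from $j$.
- A matrix $T$ is *global of order $s$* if $T\prec s$, and $T-T^{(b)}\prec sh$ for every $b$.
- An $n\times q$ random matrix is a *direction of order $s$* if its blocks of rows, one for each cell, form a family of order $s$.

By Lemma A.2,
$$T\text{ global of order }s\quad\Longrightarrow\quad T-ET\prec s\sqrt h. \tag{A.2}$$

We call the following matrices and their transposes *letters*:
$$D_j=\mathbf W^TA_j\mathbf W-I_q,\quad V_j=\mathbf W^TA_j\mathbf U,\quad D_0=\frac{\mathbf W^T\mathbf W}n-I_q,\quad V_0=\frac{\mathbf W^T\mathbf U}n,\quad \bar w=\frac{\mathbf W^T\mathbf 1}n.$$
An *expression* is a sum of products of averages $n^{-1}\sum_jT_j$. Each $T_j$ is a product, in a fixed pattern, of letters and of deterministic matrices of norm $\lesssim1$, which may depend on $j$. The numbers of terms and factors are bounded. An expression has *degree $m$* if each term contains at least $m$ letters.

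The symbols $\nabla$ and $\partial T[\eta]$ denote the gradient and the derivative along $\eta$ with respect to the Gaussian variables.

**Lemma A.3.** *An expression of degree $m$ is global of order $t^m$. Let $\Phi$ be a $q\times q$ expression of degree two, let $\eta,\eta'$ be directions of order one, and let $x$ be deterministic with $\|x\|\le1$. Put $g_x=\nabla\operatorname{tr}(\Phi x)$. Then:*

*(a) $\partial\Phi[\eta]$ and $\partial^2\Phi[\eta,\eta']$ are global of orders $t^2/\sqrt q$ and $t^2/q$;*

*(b) $g_x$ and $\partial g_x[\eta]$ are directions of orders $ht^2/\sqrt q$ and $ht^2/q$.*

*This remains true when the derivatives are evaluated at any standard normal linear combination of $\mathbf W$ and its copies.*

For the last lemma, let $\mathbb V$ be a Euclidean space that also carries an arbitrary norm $\|\cdot\|$, and write $\|T\|_2=(E\|T\|^2)^{1/2}$. Let $F\in\mathbb V$ be a polynomial in a standard normal vector $\xi$, with mean zero and identity covariance. Let $\Gamma$ be standard normal in $\mathbb V$ and independent of $\xi$.

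For a polynomial $T(\xi)$ and $x\in\mathbb V$, define
$$\mathcal DT[x]=\int_0^1E\Big\{\partial T\big(r\xi+\sqrt{1-r^2}\,\xi'\big)\big[\nabla\langle F,x\rangle(\xi)\big]\,\Big|\,\xi\Big\}\,dr,$$
where $\xi'$ is an independent copy of $\xi$. Put $\tau x=\mathcal DF[x]$ and $\tau_2[x,x']=\mathcal D(\tau x)[x']$. Finally, let
$$Q[x,x']=\tfrac12E\{F\langle F,x\rangle\langle F,x'\rangle\},\qquad Q(x)=Q[x,x],\qquad \beta=\sup_{\|x\|,\|x'\|\le1}\|Q[x,x']\|,$$
$$\rho=\|F\|_2+\|\Gamma\|_2,\qquad \epsilon_1=\|\tau\Gamma-\Gamma\|_2,\qquad \epsilon_2=\|\tau_2[\Gamma,\Gamma]-Q(\Gamma)\|_2.$$

**Lemma A.4.** *We have $E\tau=I$ and $E\tau_2[x,x]=Q(x)$. If $EQ(\Gamma)=0$, then for any $\theta_0\in(0,1)$ one can couple $F$ with a standard normal $\Gamma^*\in\mathbb V$ so that*
$$E\big\|F-\Gamma^*-\tfrac13Q(\Gamma^*)\big\|\le\theta_0(\epsilon_1+\beta\rho^2)+C\log(e/\theta_0)\,(\epsilon_2+\beta\rho\epsilon_1),$$
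*where $C$ is an absolute constant.*

The lemmas are proved in Section A.4.

### A.3. Proofs of the theorems

**Proof of Theorem 1.** There are five steps. The first two reduce the null eigenvalues to those of a polynomial matrix $\Phi$. The others find its scale, couple it with the GOE, and evaluate its skewness.

*Step 1: Polynomial form.* Write
$$\hat\Sigma_j-I_p=\begin{pmatrix}C_j&\tilde V_j^T\\ \tilde V_j&\tilde D_j\end{pmatrix}.$$
Under known standardization, $\tilde V_j=V_j$ and $\tilde D_j=D_j$.

Under sample standardization, put $S=I_q+D_0-\bar w\bar w^T-V_0V_0^T$ and $R=S^{-1/2}$. The matrix
$$\big(\mathbf U,\ (\mathbf W-\mathbf 1\bar w^T-\mathbf UV_0^T)R\big)$$
has orthogonal columns of length $\sqrt n$, spanning the same space as the centered predictors. It differs from the standardized data matrix by an orthogonal factor on the right, so we may use it to compute the eigenvalues. Since $A_j\mathbf 1=0$,
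$$\tilde V_j=R\{V_j-V_0(I_d+C_j)\},$$
$$\tilde D_j=R\{D_j-D_0-V_jV_0^T-V_0V_j^T+V_0(2I_d+C_j)V_0^T+\bar w\bar w^T\}R.$$

By (A.1), $S-I_q\prec t\sqrt h$. Replace $R$ by its quadratic Taylor polynomial in $S-I_q$. This changes $\Lambda_n$ by $O_p(n^\varepsilon t^3h^{3/2})$. In both cases, the blocks of $\Lambda_n$ are now
$$\Lambda^{11}=\frac1n\sum_j(C_j^2+\tilde V_j^T\tilde V_j),\quad J=\Lambda^{21}=\frac1n\sum_j(\tilde V_jC_j+\tilde D_j\tilde V_j),\quad \Lambda^{22}=\frac1n\sum_j(\tilde D_j^2+\tilde V_j\tilde V_j^T).$$
They are expressions of degrees zero, one and two.

*Step 2: Removing the active directions.* For orthogonal $O$, the map $\mathbf W\mapsto\mathbf WO$ preserves the law of $\mathbf W$. It sends $J$ to $O^TJ$ and $\Lambda^{22}$ to $O^T\Lambda^{22}O$. Hence $EJ=0$ and $E\Lambda^{22}=\mu'I_q$, with $\mu'\lesssim t^2$. By (A.2),
$$\Lambda^{11}-E\Lambda^{11}\prec\sqrt h,\qquad J\prec t\sqrt h,\qquad \Lambda^{22}-\mu'I_q\prec t^2\sqrt h.$$
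Also $\Lambda^{11}\succeq n^{-1}\sum_jC_j^2\to\Lambda_U$. By interlacing, the first $d$ eigenvalues are bounded away from zero. The matrix $\Theta=(E\Lambda^{11}-\mu'I_d)^{-1}$ is bounded. Define
$$\Phi=\Lambda^{22}-J\Theta J^T.$$
This is an expression of degree two whose law is invariant under orthogonal conjugation.

Fix a small $\varepsilon>0$. With probability tending to one, the following hold for all $\lambda$ with $|\lambda-\mu'|\le\sqrt h$. The matrix $\Lambda^{11}-\lambda I_d$ is positive definite, and its inverse is within $Cn^\varepsilon\sqrt h$ of $\Theta$. Its Schur complement in $\Lambda_n-\lambda I_p$ is therefore within $e_n=Cn^{3\varepsilon}t^2h^{3/2}$ of $\Phi-\lambda I_q$.

By the law of inertia, the number of eigenvalues of $\Lambda_n$ above $\lambda$ is $d$ plus the number of positive eigenvalues of this complement. The values $\lambda=\lambda_i(\Phi)\pm2e_n$ lie in the permitted range with probability tending to one. Using them, we obtain for every $\varepsilon>0$
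$$\max_i|\lambda_{d+i}-\lambda_i(\Phi)|=O_p(n^\varepsilon t^2h^{3/2}). \tag{A.3}$$

*Step 3: Center and scale.* Let $\Phi^0=n^{-1}\sum_j(D_j^2+V_jV_j^T)$. Apart from an expression of degree three, $\Phi-\Phi^0$ consists of products of two factors from the list
$$D_0,\quad V_0,\quad J,\quad \frac1n\sum_jV_j(I_d+C_j),\quad \frac1n\sum_jD_j,$$
or their transposes, with coefficients of norm $\lesssim1$. The first four factors are $O_\prec(t\sqrt h)$. The last is $O_\prec(t\sqrt h+1/c)$ and occurs at most once in a product. Each product is thus $O_\prec(t^2\sqrt h(t+\sqrt h))$.

Put $L_i=w_iw_i^T-I_q$. Since $\mathbf W^Ta_j\prec t$, we have $D_j=\sum_ia_{ji}L_i+O_\prec(t^2)$. Moreover,
$$L_i^2-(q+1)I_q=qL_i+(\|w_i\|^2-q-2)w_iw_i^T.$$
By (A.1), $q\sum_ia_{ji}^2L_i\prec t^3$. The last term in the display is centered and is $O_\prec(q^{3/2})$. By Lemma A.2, its sum with weights $a_{ji}^2$ is also $O_\prec(t^3)$. Hence
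$$D_j^2=P_j+(q+1)\|a_j\|^2I_q+O_\prec(t^3),\qquad P_j=\sum_{i\ne l}a_{ji}a_{jl}L_iL_l. \tag{A.4}$$
The remainder depends only on rows near $j$, so its average is global of order $t^3$.

Let $P=n^{-1}\sum_jP_j=\sum_{i\ne l}M_{il}L_iL_l$. Using (A.2) and condition (4), we get
$$E\Phi=\{(q+1)\operatorname{tr}M+\operatorname{tr}N+o(t^2)\}I_q, \tag{A.5}$$
$$\Phi-E\Phi=P+\{\mathbf W^TN\mathbf W-(\operatorname{tr}N)I_q\}+O_\prec\big(t^2\sqrt h(t+\sqrt h)\big). \tag{A.6}$$

Define $\sigma_n^2=qE\Phi_{12}^2$. The two leading terms of (A.6) are uncorrelated, because their entries are Hermite polynomials of degrees four and two. The distinct entries of $L_i$ are uncorrelated, with variance one off the diagonal and two on it. Hence $E(L_1L_2+L_2L_1)_{12}^2=2q+4$. The $(1,2)$ entry of the sum of the leading terms therefore has variance
$$(q+2)\sum_{i\ne l}M_{il}^2+\operatorname{tr}N^2.$$

The remainder $T$ in (A.6) has an invariant law, so $qET_{12}^2\le2E\|T\|^2=o(t^4h)$. The diagonal of $M$ is negligible because $M_{il}\le C/(nc)$. Lemma A.1 now gives the second part of (2.3). In particular, $\sigma_n$ has exact order $t^2\sqrt h$. The first part follows from (A.2), (A.3) and (A.5).

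*Step 4: Coupling.* Let $\mathbb V$ be the space of traceless symmetric $q\times q$ matrices, with inner product $\operatorname{tr}(xx')$ and the operator norm. Let $\Pi T=T-q^{-1}(\operatorname{tr}T)I_q$. Homogeneous invariant polynomials of degrees two and three on $\mathbb V$ are multiples of $\operatorname{tr}x^2$ and $\operatorname{tr}x^3$. Therefore
$$F=\sqrt{q/2}\;\Pi\Phi/\sigma_n$$
has mean zero and identity covariance, and $Q(x)=\zeta\,\Pi(x^2)$ for a scalar $\zeta$. For $q=2$ we take $\zeta=0$. In particular, $EQ(\Gamma)=0$.

For $\|x\|\le1$, let $\eta_x=\nabla\langle F,x\rangle$. Along directions of order one, Lemma A.3 gives the following orders:
$$\partial F:\ h^{-1/2},\qquad \partial^2F:\ (hq)^{-1/2},\qquad \eta_x:\ h^{1/2},\qquad \partial\eta_x:\ (h/q)^{1/2}.$$
Now $\tau x$ is an average of terms $\partial F[\eta_x]$. By the product rule, $\tau_2[x,x']$ is an average of terms
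$$r\,\partial^2F[\eta_x,\eta_{x'}]+\partial F\big[\partial\eta_x[\eta_{x'}]\big],\qquad 0\le r\le1.$$
Each factor is evaluated at a standard normal combination of $\mathbf W$ and two copies of it. Averaging over the copies preserves the moment bounds. Thus $\tau x$ is global of order $\|x\|$, and $\tau_2[x,x']$ is global of order $\sqrt{h/q}\,\|x\|\|x'\|$.

Apply (A.2) conditionally on $\Gamma$, and use $\Gamma\prec\sqrt q$. This gives
$$\rho\lesssim\sqrt q,\qquad \beta\lesssim\sqrt{h/q},\qquad \epsilon_1\lesssim\sqrt{hq},\qquad \epsilon_2\lesssim h\sqrt q.$$
Lemma A.4 with $\theta_0=h$ yields a coupling error $\lesssim h\sqrt q$. The coupling can be chosen measurably in the conditioning variables [22, Corollary 5.22].

Put $G=\sqrt{2/q}\,\Gamma^*$ and $\kappa_n=\zeta\sqrt{q/2}$. Then $G$ is a traceless GOE matrix, and
$$E\Big\|\frac{\Pi\Phi}{\sigma_n}-G-\frac{\kappa_n}3\Pi(G^2)\Big\|\lesssim h.$$
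For $q\ge3$, evaluating $Q$ at $\operatorname{diag}(1,-1,0,\dots,0)$ gives $|\zeta|\le3\beta$. Hence $|\kappa_n|\lesssim\sqrt h$. The map $\gamma\mapsto\gamma+\kappa_n\gamma^2/3$ is then increasing on the spectrum of $G$ with probability tending to one. Weyl's inequality and (A.3) prove (2.2). The numbers $\sigma_n,\kappa_n$ are functions of the conditioning variables, so they are independent of $G$.

*Step 5: Skewness.* Assume known standardization and $p\ge n^{\delta'}$. The third moment tensor of $F$ is $2\zeta\operatorname{tr}(xx'x'')$. With independent copies $\Gamma_1,\Gamma_2,\Gamma_3$ of $\Gamma$, it follows that
$$E\operatorname{tr}F^3=2\zeta\,E\{\operatorname{tr}(\Gamma_1\Gamma_2\Gamma_3)\}^2=\tfrac14\zeta q^3\{1+o(1)\}.$$
Equivalently,
$$q^{-1}E\operatorname{tr}(\Pi\Phi)^3=\sigma_n^3\kappa_n\{1+o(1)\}. \tag{A.7}$$
We evaluate the left side up to $o(t^6h^2)$, noting that $t^6h^2=q^3/(n^3h)$.

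Here $\Phi=\Phi^0-J\Theta J^T$, and $J\Theta J^T$ has nuclear norm $O_\prec(t^2h)$. Since $\Pi\Phi^0\prec t^2\sqrt h$, removing this term changes the left side by $\lesssim t^6h^2/q$.

Next, $\Pi\Phi^0$ is a sum over cells of centered terms of size $O_\prec(t^2h)$, with a bounded range of dependence. Only $O(1/h)$ triples of cells contribute to its third moment. We make three replacements in these triples:

- We drop $V_jV_j^T$, whose nuclear norm is $O_\prec(t^2)$.
- We drop the remainder in (A.4).
- We replace $\Pi P_j$ by $P_j$, using $E(q^{-1}\operatorname{tr}P_j)^2\le C/c^2=Ct^4/q^2$.

By Hölder's inequality, the total change is $\lesssim t^6h^2(t+1/q)$. It remains to compute $q^{-1}E\operatorname{tr}P^3$.

A term of $P^3$ has nonzero mean only if each index occurs at least twice. Its three pairs of indices must then form a triangle or coincide.

For a triangle, use $E(L_iAL_i)=A^T+(\operatorname{tr}A)I_q$. The arrangement $L_iL_l\cdot L_lL_m\cdot L_mL_i$ has expected normalized trace $(q+1)^3$. Each of the seven arrangements obtained by reversing some of the pairs gives $O(q^2)$. The triangles therefore contribute $q^3\operatorname{tr}M^3\{1+o(1)\}$.

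For coinciding pairs, note that $L_iL_l-I_q$ has rank at most two and is $O_\prec(q^{3/2})$. Also $\sum_{i,l}M_{il}^3\le C(nc)^{-2}$. These terms contribute $\lesssim q^{7/2}(nc)^{-2}=t^6h^2\sqrt q/c$.

Thus the left side of (A.7) is asymptotic to $q^3k_6/(n^3h)$. Since $\sigma_n^2\sim q^2k_4/(n^2h)$, (2.4) follows. □

**Proof of Theorem 2.** We use three standard facts about the GOE [20,1]: $\|G\|=O_p(1)$; $q^{2/3}(\gamma_1-2)\to TW_1$ in distribution; and $q^{-1}\operatorname{tr}G^m$ is within $O_p(1/q)$ of the $m$th moment of the semicircle law. Removing the trace shifts the eigenvalues by $O_p(1/q)$ and does not affect these facts. The first four semicircle moments are $0,1,0,2$.

For large $p$, the list defining $\hat\mu,\hat\sigma,\hat\kappa$ differs from the list of null eigenvalues in $O(\log p)$ entries. All these entries are within $O_p(\sigma_n)$ of $\bar\lambda$. Put $r_n=p^{-1}\log p+n^\varepsilon h$. Taking the first three moments in (2.2) gives
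$$\frac{\hat\mu-\bar\lambda}{\sigma_n}=O_p(r_n),\qquad \frac{\hat\sigma}{\sigma_n}=1+O_p(r_n),\qquad \hat\kappa=\kappa_n+O_p(r_n). \tag{A.8}$$
Since $\gamma_1^2-q^{-1}\operatorname{tr}G^2=3+O_p(q^{-2/3})$, we obtain
$$\frac{\lambda_{d+1}-\hat\mu}{\hat\sigma}-\hat\kappa=\gamma_1+O_p(r_n)+o_p(p^{-2/3}). \tag{A.9}$$
For small $\varepsilon$, the assumption on $p^{2/3}h$ gives $r_n=o(p^{-2/3})$. This proves (2.5).

For the second assertion, use (A.8) and (2.4) along those $n$ with $p\ge n^{\delta/2}$, where $\delta$ is as in condition (4). Along the remaining $n$, both $p^{2/3}\sqrt h$ and $p^{2/3}\kappa_n$ tend to zero. □

**Proof of Theorem 3.** (a) For fixed $p$, Step 1 shows that $\operatorname{tr}\hat\Sigma_j^2=\operatorname{tr}(I_d+C_j)^2+q+o_p(1)$ uniformly in $j$. Hence $q\hat\nu\sim\sigma_n^2$ by Lemma A.1. By (2.2),
$$\Psi_d=\tfrac q2\operatorname{tr}G^2+o_p(1).$$
The leading term is chi-square with $\dim\mathbb V=(q-1)(q+2)/2$ degrees of freedom. For $k<d$, the difference $\lambda_{k+1}-\lambda_p$ is bounded away from zero, while $\hat\nu\to0$.

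(b) Relations (A.8) and (A.9) hold whenever $p\to\infty$. Both thresholds tend to zero, so the first $d$ eigenvalues exceed them with probability tending to one. By (A.9), $(\lambda_{d+1}-\hat\mu)/\hat\sigma\to2$, which settles $\hat d_*$. The claim for $\hat d_\alpha$ follows from (2.5). □

**Proof of Theorem 4.** The increments
$$\mathrm{BIC}(k)-\mathrm{BIC}(k-1)=\tfrac n2\{\lambda_k-\log(1+\lambda_k)\}-\log n$$
are nonincreasing in $k$. An increment is positive exactly when $\lambda_k$ exceeds a deterministic number asymptotic to $2\sqrt{\log n/n}$. By Theorem 1, the first $d$ eigenvalues are bounded away from zero, and all the others equal $\mu_n\{1+o_p(1)\}$ uniformly. Both assertions follow. □

### A.4. Proofs of the lemmas

**Proof of Lemma A.1.** Standardizing $\mathbf U$ affects none of the claims, because $A_j\mathbf 1=0$ and its sample mean and covariance are consistent. We therefore use the original $u_i$.

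Since $c\ge n^\delta$, Bernstein's inequality shows that an interval $I$ of length at most $Ch$ contains $n\int_If+o_p(c)$ responses, uniformly in $I$. In case (2b), the rank difference divided by $n$ is then $y_i-y_j+o_p(h)$ when $|y_i-y_j|\le2h$. It exceeds $h$ in absolute value otherwise. By symmetry of $K$, all denominators of the weights are at least $c/C$, also near the endpoints. Together with the moments of $U$, this proves (a).

For $y_j$ farther than $Ch$ from the endpoints, we have uniformly
$$cf(y_j)a_{ji}=K((y_i-y_j)/h)+o_p(1).$$
Let $\mathbf H=(a_j^Ta_l)_{j,l}$. Riemann sums give $cf(y_j)(\mathbf H^m)_{jj}=k_{2m}+o_p(1)$ for these $j$. For every $j$, $(\mathbf H^m)_{jj}\le C/c$. Since $\operatorname{tr}M^m=n^{-m}\operatorname{tr}\mathbf H^m$, the limits for $M$ follow from the law of large numbers.

For the other limits, work on the event, determined by the responses, where the bounds on counts and weights hold. Choose $j$ uniformly. Either put $l=j$, or choose $l$ uniformly among the indices with $|y_l-y_j|\le4h$. Let $b_i$ be $a_{ji}$ or $ca_{ji}a_{li}$. For a polynomial $g$, put $\bar g(y)=E\{g(U)\mid Y=y\}$.

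The sum $\sum_ib_i\{g(u_i)-\bar g(y_i)\}$ has second moment $O(1/c)$. By continuity of translation in $L^1$,
$$E\sum_ib_i|\bar g(y_i)-\bar g(y_j)|\le\frac Ch\iint_{|y-y'|\le2h}|\bar g(y)-\bar g(y')|\,dy\,dy'\to0.$$
Jensen's inequality bounds all moments of these sums. Hence $\sum_ib_i\{g(u_i)-\bar g(y_j)\}\to0$ in every $L^k$.

The rows of $A_j\mathbf U$ are $a_{ji}(u_i-\mathbf U^Ta_j)^T$. Taking $g$ linear and quadratic, we conclude that in every $L^k$
$$I_d+C_j-\Sigma_U(y_j)\to0,\qquad c\{\mathbf U^TA_jA_l\mathbf U-(a_j^Ta_l)\Sigma_U(y_j)\}\to0.$$
Finally,
$$\operatorname{tr}N=\frac1n\sum_j\operatorname{tr}(\mathbf U^TA_j^2\mathbf U),\qquad \operatorname{tr}N^2=\frac1{n^2}\sum_{j,l}\|\mathbf U^TA_jA_l\mathbf U\|_F^2.$$
The formula for $(\mathbf H^m)_{jj}$ and the law of large numbers give the remaining limits in probability. Tolerances that tend to zero slowly enough define the required events. □

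**Proof of Lemma A.2.** Put $|T|_k=\{E\operatorname{tr}(T^TT)^{k/2}\}^{1/k}$. The inequality of Ricard and Xu [18] states that $|T|_k^2\le|\mathcal ET|_k^2+(k-1)|T-\mathcal ET|_k^2$ for $k\ge2$ and any conditional expectation $\mathcal E$. Iterate it along the Doob martingale of $T-ET$.

Each martingale difference is a conditional expectation of a resampling difference, so its $|\cdot|_k$ norm is $\lesssim n^{1/k}s$. Therefore $(E\|T-ET\|^k)^{1/k}\lesssim n^{1/k}s\sqrt m$. Taking $k$ arbitrarily large proves the claim. □

**Proof of Lemma A.3.** By Hölder's inequality, orders multiply under products. No independence between the factors is needed. The average of a family of order $s$ is global of order $s$. Indeed, resampling one cell changes a fraction $O(h)$ of the terms by $O_\prec(s)$, and the others by $O_\prec(sh)$.

The matrix $A_j$ involves $O(c)$ rows in a bounded number of cells. It satisfies $\|A_j\|\le C/c$ and $\operatorname{tr}A_j=1+O(1/c)$. By (A.1), the families $D_j,V_j$ have order $t$, and $A_j\mathbf W,A_j\mathbf U$ have order $c^{-1/2}=t/\sqrt q$. Each cell contributes $O_\prec(th)$ to $D_0,V_0,\bar w$, so these are global of order $t$. This proves the first assertion.

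We have $\partial D_j[\eta]=\eta^TA_j\mathbf W+\mathbf W^TA_j\eta$ and $\partial V_j[\eta]=\eta^TA_j\mathbf U$. The other three letters have similar formulas, which we sum cell by cell. Thus the first derivative of every letter has order $t/\sqrt q$, and the second derivative has order $1/c=t^2/q$. The product rule gives (a).

For (b), differentiate one letter in $\operatorname{tr}(\Phi x)$ and permute the trace cyclically. This writes $g_x$ as a bounded sum of terms of the forms
$$\frac1n\sum_jA_j\mathbf WT_j,\qquad \frac1n\sum_jA_j\mathbf UT_j,\qquad \frac1n\mathbf WT,\qquad \frac1n\mathbf UT,\qquad \frac1n\mathbf 1T.$$
Here $T_j$ and $T$ are formed from $x$ and the remaining factors, which include at least one letter. So $T_j$ is a family of order $t$, and $T$ is global of order $t$. Their derivatives along $\eta$ have order $t/\sqrt q$.

In the first two forms, only $O(c)$ indices $j$ contribute to the rows of a given cell. In the last three, the row blocks of $\mathbf W$, $\mathbf U$ and $\mathbf 1$ have order $\sqrt c$. Each form is therefore a direction of order $hc^{-1/2}t=ht^2/\sqrt q$. Differentiating along $\eta$ multiplies this order by $q^{-1/2}$ or by $c^{-1/2}\le q^{-1/2}$.

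The argument used only the law of $\mathbf W$ and its dependence on the cells. It applies unchanged to the stated linear combinations. □

**Proof of Lemma A.4.** The Gaussian covariance identity (see [4]) gives, for smooth $\psi$ with derivatives of polynomial growth,
$$E\{(T-ET)\psi(F)\}=E\,\mathcal DT[\nabla\psi(F)]. \tag{A.10}$$
Linear $\psi$ gives $E\tau=I$. Two applications give
$$E\{F\langle F,x\rangle^2\}=2E\{\langle F,x\rangle\,\tau x\}=2E\tau_2[x,x].$$

For $0<\theta<\pi/2$, put
$$F_\theta=F\cos\theta+\Gamma\sin\theta,\qquad F_\theta'=-F\sin\theta+\Gamma\cos\theta.$$
Write $T\simeq T'$ if $E(T-T'\mid F_\theta)=0$. Let $T^\circ=T-E(T\mid\xi)$ and $\Delta=\tau-I$.

Let $T(\xi,\Gamma)$ be a polynomial with $E(T\mid\Gamma)=0$. Test it against a smooth compactly supported function of $F_\theta$. Apply (A.10) in $\xi$, and then integrate by parts in $\Gamma$. With an orthonormal basis $(e_\iota)$ of $\mathbb V$, the result is
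$$T\simeq\cot\theta\Big\{\mathcal DT[\Gamma]-\sum_\iota\frac{\partial}{\partial\Gamma_\iota}\mathcal DT[e_\iota]\Big\}.$$
Take in turn $T=F$, $T=\Delta\Gamma$ and $T=Q[F,\Gamma]$. Using $EQ(\Gamma)=0$, we get
$$F_\theta'\simeq-\cos\theta\;\Delta\Gamma, \tag{A.11}$$
$$\Delta\Gamma\simeq\cot\theta\,\big\{Q(\Gamma)+(\tau_2[\Gamma,\Gamma]-Q(\Gamma))^\circ\big\}, \tag{A.12}$$
$$Q[F_\theta',\Gamma]\simeq-\cos\theta\;Q[\Delta\Gamma,\Gamma]^\circ. \tag{A.13}$$
By (A.11), we also have
$$Q[F_\theta',F_\theta]\simeq-\cos\theta\;Q[\Delta\Gamma,F_\theta]. \tag{A.14}$$

Since $\Gamma=F_\theta\sin\theta+F_\theta'\cos\theta$,
$$Q(\Gamma)-\sin^2\theta\;Q(F_\theta)=\cos\theta\,\big\{Q[F_\theta',\Gamma]+\sin\theta\;Q[F_\theta',F_\theta]\big\}.$$
By (A.13) and (A.14), the conditional mean of this quantity given $F_\theta$ has expected norm at most $3\beta\rho\epsilon_1$. Substituting in (A.12) and then in (A.11) gives
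$$E\big\|E(F_\theta'\mid F_\theta)+\cos^2\theta\sin\theta\;Q(F_\theta)\big\|\le\cot\theta\,(2\epsilon_2+3\beta\rho\epsilon_1). \tag{A.15}$$
By (A.11) alone, the left side is also at most $\epsilon_1+\beta\rho^2$.

Let $a(\theta)=(1-\cos^3\theta)/3$ and $H_\theta=F_\theta+a(\theta)Q(F_\theta)$. Then $H_0=F$, $H_{\pi/2}=\Gamma+Q(\Gamma)/3$, and
$$H_\theta'=F_\theta'+\cos^2\theta\sin\theta\;Q(F_\theta)+2a(\theta)Q[F_\theta',F_\theta].$$
Let $\phi$ be smooth and 1-Lipschitz for $\|\cdot\|$. Since $H_\theta$ is a function of $F_\theta$, (A.14) and (A.15) give
$$\Big|\frac d{d\theta}E\phi(H_\theta)\Big|\le E\|E(H_\theta'\mid F_\theta)\|\le\min\big\{\epsilon_1+\beta\rho^2,\ \cot\theta\,(2\epsilon_2+3\beta\rho\epsilon_1)\big\}+\beta\rho\epsilon_1.$$
Integrate, using the first entry of the minimum on $(0,\theta_0)$ and the second on $(\theta_0,\pi/2)$. By mollification, the resulting bound holds for every 1-Lipschitz $\phi$. Kantorovich–Rubinstein duality and the gluing lemma [22] supply the coupling. □

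## References

[1] G.W. Anderson, A. Guionnet, O. Zeitouni, An Introduction to Random Matrices, Cambridge University Press, 2010.

[2] T. Brailovskaya, R. van Handel, Universality and sharp matrix concentration inequalities, Geom. Funct. Anal. 34 (2024) 1734–1838.

[3] E. Bura, J. Yang, Dimension estimation in sufficient dimension reduction: a unifying approach, J. Multivariate Anal. 102 (2011) 130–142.

[4] S. Chatterjee, Fluctuations of eigenvalues and second order Poincaré inequalities, Probab. Theory Related Fields 143 (2009) 1–40.

[5] R.D. Cook, S. Weisberg, Discussion of "Sliced inverse regression for dimension reduction", J. Amer. Statist. Assoc. 86 (1991) 328–332.

[6] A. Damian, J.D. Lee, J. Bruna, The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models, arXiv:2506.05500, 2025.

[7] M. Fathi, Higher-order Stein kernels for Gaussian approximation, Studia Math. 256 (2021) 241–258.

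[8] A. Figalli, A. Guionnet, Universality in several-matrix models via approximate transport maps, Acta Math. 217 (2016) 81–176.

[9] I.M. Johnstone, Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy–Widom limits and rates of convergence, Ann. Statist. 36 (2008) 2638–2716.

[10] F. Kovačević, Y. Zhang, M. Mondelli, Spectral estimators for multi-index models: precise asymptotics and optimal weak recovery, arXiv:2502.01583, 2025.

[11] F. Krzakala, P. Mergny, V. Piccolo, Spectral phase transitions in Gaussian multi-index models, arXiv:2608.12183, 2026.

[12] M. Ledoux, I. Nourdin, G. Peccati, Stein's method, logarithmic Sobolev and transport inequalities, Geom. Funct. Anal. 25 (2015) 256–306.

[13] K.C. Li, Sliced inverse regression for dimension reduction, J. Amer. Statist. Assoc. 86 (1991) 316–327.

[14] Y. Li, L.X. Z
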